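# Feature Trees with Record Concatenation: Decidability and a Classification of the Uniform Extensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feature trees model nested and possibly cyclic records. Their basic first-order theory can access only the fields whose names are written in a formula. We add operations that treat all fields at once. Our language has record concatenation, variables for finite sets of features, a fixed system of recursively defined sorts, and an operator that collects the features at which the subtrees of given trees satisfy a formula of the language itself. We show that the theories of the finite, the rational and the finitely branching trees in this language are decidable whenever the underlying theory of finite feature sets is.

We also prove a converse. Call a relation uniform if it inspects its arguments to a bounded depth, tests the subtrees at that depth only for equality, and is invariant under renaming, separately at each depth, all but finitely many features and sorts. Feature trees with concatenation and finitely many uniform relations have a decidable theory if and only if these relations are definable in our language over some decidable theory of finite sets.

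## Contents

1. Introduction
2. Preliminaries
3. The Record Theory
4. Outline of the Decidability Proof
5. Blind Variables
6. Quantifier Elimination
7. Uniform Relations
8. The Classification

## 1 Introduction

Feature descriptions are formulae about records. Backofen and Smolka [1] proved that the first-order theory $FT$ of feature trees is decidable. Its atomic formulae say that a tree has a given sort, or that a given feature leads from one tree to another. Programs and grammars, however, also operate on fields that they do not name. The standard example is the concatenation of two records [14].

Several extensions of $FT$ are known to be decidable. One may prescribe the arity of a tree, that is, the set of its features [2, 3]. Treinen [5] lets arities be values in a decidable theory of feature sets, but subtrees can be accessed only at named features. Jeannerod and Treinen [6] add updates, which say that two trees agree outside a fixed finite set of features. On the other side, the theory becomes undecidable with variables for features [4] or with weak subsumption [7]. To our knowledge, the case of concatenation has not been settled, and no general criterion separates the decidable record operations from the undecidable ones.

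This paper gives a decidable theory that contains concatenation, updates and variable finite arities. It then shows that, among the uniform operations described below and in the presence of concatenation, theories of this kind account for all decidable extensions.

### 1.1 Record Descriptions

Our language has variables for trees and for finite sets of features. The sets carry an arbitrary structure $\mathcal W$, which may for instance provide Presburger arithmetic on cardinalities. The main construct is the bracket

$$[\phi](x_1,\dots,x_k)=\{f \mid \text{all } x_i \text{ have a subtree } x_i.f \text{ at } f, \text{ and } \phi(x_1.f,\dots,x_k.f)\}.$$

Here $\phi$ is any formula of the language whose only free variables are its $k$ tree arguments. It may contain quantifiers and further brackets.

The arity of $x$ is $\operatorname{ar}x=[\top](x)$. The features at which $x$ and $y$ have the same subtree form the set $[\doteq](x,y)$. If $x\approx y$ says that $x$ and $y$ have the same root sort, concatenation $z\doteq x\oplus y$ is defined by

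$$z\approx y\;\wedge\;\operatorname{ar}z=\operatorname{ar}x\cup\operatorname{ar}y\;\wedge\;\operatorname{ar}y\subseteq[\doteq](z,y)\;\wedge\;\operatorname{ar}x-\operatorname{ar}y\subseteq[\doteq](z,x).$$

Placing this formula in a bracket describes a merge on two levels, and so on. These constructs combine freely with cyclic descriptions such as $xfy\wedge y\doteq x\oplus z$. We also admit a fixed finite system of recursively defined unary predicates, such as "$x$ is a directory all of whose fields are files or directories".

Theorem 6.5 says that the resulting theory is decidable whenever the theory of $\mathcal W$ is. This holds for finite, for rational and for finitely branching trees.

### 1.2 Uniform Relations

A polymorphic record operation looks a bounded number of levels into its arguments and treats what lies below as opaque values that can be tested for equality. On each level it treats all but finitely many names alike. We call such relations *uniform*; Section 7 gives the definition. No definability or computability assumption is made.

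Theorem 8.3 says that feature trees with concatenation and finitely many uniform relations have a decidable theory exactly if these relations are definable in our language over a decidable $\mathcal W$. The proof gives a criterion that is easy to apply. For instance, concatenation together with the single test "two fields of $x$ hold the same subtree" is undecidable. The classification does not cover relations of unbounded depth or relations that compare names at different depths.

### 1.3 Sources of the Methods

The access paths and the treatment of disequations in Section 6 descend from Maher [12] and from [1]. Comon and Delor [13] combine such arguments with recursive unary predicates on finite constructor trees. Section 5 is an instance of the method of Feferman and Vaught [8]. Bès [11] applies that method to flat sequences, and Kuncak and Rinard [9] combine it with quantifier elimination for finite terms. For the quantifier-free theory of datatypes nested with arrays, see [19].

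The method of [8] reduces a product to its factor. In our case the factor is the structure under study, and cyclic descriptions can equate a record with one of its own components. We first separate the named features from the others and then use induction on the nesting of brackets.

For the converse we define a Myhill–Nerode equivalence inside the theory and use infinitely many classes for coding. Zetzsche, Kuske and Lohrey [16] use this idea for non-regular word languages.

### 1.4 Organization of the Paper

Sections 2 and 3 define the structures and the language. Section 4 reduces decidability to the elimination of one tree quantifier. Section 5 performs the elimination for variables whose named subtrees are never inspected, and Section 6 performs it in general. Section 7 analyses uniform relations, and Section 8 proves the classification.

## 2 Preliminaries

We fix infinite recursive sets FEA of **features** and SOR of **sorts**. A **feature tree** is a partial function $\sigma:\mathrm{FEA}^*\to\mathrm{SOR}$ with a nonempty, prefix-closed domain. All trees in this paper are finitely branching. We write $\sigma.p$ for the subtree at the path $p$, and put $\sigma.p={\uparrow}$ if $p$ is **absent**, that is, not in the domain. The **arity** $\operatorname{ar}\sigma$ is the finite set of features $f$ with $\sigma.f\neq{\uparrow}$. A tree is **rational** if it has finitely many subtrees.

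Throughout, the **universe** $D$ is the set of all finite trees, of all rational trees, or of all finitely branching trees.

A **finite system** consists of a finite set $Z$ of unknowns and, for every $z\in Z$, a sort and a finite partial function from FEA to $Z\uplus D$. A solution assigns to each unknown a tree with this root sort and these direct subtrees, unknowns being replaced by their values. We use two standard facts.

**(F1)** A sort and a finite partial function from FEA to $D$ determine exactly one tree, and it belongs to $D$.

**(F2)** A finite system has exactly one solution, obtained by unfolding. It lies in $D$, except when $D$ consists of the finite trees and the dependencies between the unknowns contain a cycle.

The **concatenation** $\sigma\oplus\tau$ has the root sort of $\tau$. Its subtree at a feature $f$ is $\tau.f$ if $f\in\operatorname{ar}\tau$, and $\sigma.f$ otherwise.

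A **set structure** $\mathcal W$ is a structure whose elements are the finite subsets of FEA. Its signature is recursive and contains $\subseteq$ and, for each feature $f$, the predicate $f\in U$. We use the definable Boolean operations freely. The following set structures have decidable theories:

- the structure with all Presburger conditions on the cardinalities of sets [8, 10];
- for FEA a set $\Sigma^*$ of strings, the structure with all relations definable in the weak monadic second-order logic of $|\Sigma|$ successors [15].

The letters $x,y,z$ denote tree variables, and $U,V$ denote set variables.

## 3 The Record Theory

A system $\Pi$ of **defined sorts** consists of unary predicates $P_1,\dots,P_m$, where $m\ge0$, and conditions $\psi_i(x,U_0,\dots,U_m)$. Each $\psi_i$ is a Boolean combination of sort constraints $Ax$ and $\mathcal W$-formulae, and is monotone in $U_1,\dots,U_m\subseteq U_0$. The predicates denote the greatest subsets of $D$ such that

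$$\sigma\in P_i\iff\psi_i\bigl(\sigma,\ \operatorname{ar}\sigma,\ \{f\mid\sigma.f\in P_1\},\dots,\{f\mid\sigma.f\in P_m\}\bigr).$$

Least solutions are obtained by dualizing the conditions and negating the predicates.

**Formulae** are built with the connectives and with quantifiers for trees and sets from the following atoms:

- $x\doteq y$;
- $Ax$, saying that the root of $x$ has sort $A$, and $x\approx y$, saying that the two roots have the same sort;
- $xfy$, saying that $x.f=y$;
- $P_ix$;
- the atoms of $\mathcal W$;
- $U\doteq[\phi](x_1,\dots,x_k)$, where $k\geq1$ and $\phi(y_1,\dots,y_k)$ is a formula with no other free variables.

Brackets have the meaning given in Section 1.1. The **record theory** $RT(D,\mathcal W,\Pi)$ is the set of true sentences.

The **colour** of a tree $\sigma$ is the set $\{i\mid\sigma\in P_i\}$. A colour is **large** if infinitely many trees in $D$ have it. A tree is **exceptional** if its colour is not large.

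**Proposition 3.1** *There are finitely many exceptional trees, and their subtrees are exceptional.*

**Proof.** There are finitely many colours, which gives the first claim. Replacing a direct subtree by a tree of the same colour does not change the colour of a tree. Hence a tree that has a direct subtree of large colour has a large colour itself. □

We add a constant for every exceptional tree and allow constants in place of free tree variables. Our algorithm is supplied with a finite **table**. It lists the large colours, and the root sort, direct subtrees and colour of every exceptional tree. The table depends on $D$, $\mathcal W$ and $\Pi$, and we do not claim to compute it from $\Pi$. If $\Pi$ is empty, there is one colour and no exceptional tree.

A formula has **rank** $0$ if it is built from tree equations and atoms $P_ix$ with connectives and tree quantifiers. It has rank at most $r+1$ if all formulae in its brackets have rank at most $r$. For each $r$, the formulae of rank at most $r$ are closed under connectives and tree quantifiers.

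**Proposition 3.2** *The truth of sentences of rank $0$ is decidable.*

**Proof.** These are sentences of monadic first-order logic with equality and constants. The table gives the size of every colour class and the colour of every constant. □

## 4 Outline of the Decidability Proof

Fix a finite set $K$ of features and a number $r\ge0$. The features in $K$ will be treated individually and all others collectively.

A **term** is a tree variable, a constant, or $t/a$ for a term $t$ and $a\in K$. The value of $t/a$ is $t.a$ if $a\in\operatorname{ar}t$, and $t$ otherwise. We extend the notation to $t/w$ for $w\in K^*$.

A **row** is a tuple over $D\cup\{\uparrow\}$. It is **empty** if all its entries are $\uparrow$. A **row formula** $\theta$ of length $k$ provides, for each nonempty $I\subseteq\{1,\dots,k\}$, a formula $\theta_I$ of rank at most $r$ with free variables among $\{y_i\mid i\in I\}$. A nonempty row whose present entries are indexed by $I$ satisfies $\theta$ if these entries satisfy $\theta_I$.

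Row formulae are effectively closed under Boolean operations, with complements taken among the nonempty rows. If $\theta$ has length $k+1$, we define $\exists\theta$, of length $k$, by

$$(\exists\theta)_I=\theta_I\vee\exists y_{k+1}\,\theta_{I\cup\{k+1\}}.$$

A nonempty row satisfies $\exists\theta$ exactly if some extension of it by one entry satisfies $\theta$. For terms $\bar t=t_1,\dots,t_k$ we define the finite set

$$\langle\theta\rangle(\bar t)=\{f\notin K\mid (t_1.f,\dots,t_k.f)\text{ is nonempty and satisfies }\theta\}.$$

The **blind atoms** are the atoms of $\mathcal W$ together with

$$At,\qquad t\approx t',\qquad a\in\operatorname{ar}t\quad(a\in K),\qquad U\doteq\langle\theta\rangle(\bar t).$$

A **reduced formula** is built from blind atoms and atoms $t\doteq t'$ and $P_it$ with connectives and set quantifiers. Its tree quantifiers thus all occur inside row formulae.

**Lemma 4.1** *Suppose that, given $K$, $r$, a reduced formula $\phi$ and a variable $z$, one can compute a reduced formula equivalent to $\exists z\phi$ and without new free variables, using an oracle for the sentences of rank at most $r$. If the theory of $\mathcal W$ is decidable, then so is $RT(D,\mathcal W,\Pi)$.*

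**Proof.** The algorithm is recursive in the rank. Rank $0$ is covered by Proposition 3.2. Given a sentence of rank at most $r+1$, let $K$ contain the features of all its atoms $xfy$, including those inside brackets.

We convert all subformulae, including those inside brackets, into reduced formulae, from the inside out. The atom $xay$ becomes $a\in\operatorname{ar}x\wedge x/a\doteq y$. For an atom $U\doteq[\phi](\bar x)$, let $\phi'$ be the reduced form of $\phi$. Let $\theta$ say that all entries of a row are present and satisfy $\phi$; this is a row formula because $\phi$ has rank at most $r$. The atom becomes

$$U-K\doteq\langle\theta\rangle(\bar x)\ \wedge\ \bigwedge_{a\in K}\Bigl(a\in U\leftrightarrow\bigl(\phi'(x_1/a,\dots,x_k/a)\wedge\bigwedge_i a\in\operatorname{ar}x_i\bigr)\Bigr).$$

Tree quantifiers are removed by the assumption, and the other cases are immediate.

The result is a closed reduced formula. By Proposition 3.1 its terms denote exceptional trees. Each set $\langle\theta\rangle(\bar t)$ in it can therefore be listed by deciding finitely many sentences of rank at most $r$. The other atoms about trees are evaluated with the table. What remains is a sentence of $\mathcal W$. □

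## 5 Blind Variables

A tree variable is **blind** in a reduced formula if each of its occurrences is an entire argument of a blind atom. Two trees are **alike** if they have the same root sort, the same arity, and the same subtrees at all features outside $K$. Blind atoms do not distinguish alike trees. Moreover, "$t$ and $t'$ are alike" is expressed with blind atoms by

$$t\approx t'\ \wedge\ \bigwedge_{a\in K}(a\in\operatorname{ar}t\leftrightarrow a\in\operatorname{ar}t')\ \wedge\ \langle\text{the two entries differ}\rangle(t,t')\doteq\emptyset .$$

The row formula used here has rank $0$.

**Lemma 5.1** *Let $z$ be blind in a reduced formula $\phi$. With an oracle for the sentences of rank at most $r$, one can compute a reduced formula equivalent to $\exists z\phi$. It has no new free variables, and blind variables remain blind.*

**Proof.** The atoms $Az$, $z\approx t$ and $a\in\operatorname{ar}z$ contain no set variables. We distinguish cases according to their truth values. This writes $\phi$ as a disjunction of formulae $\chi\wedge\chi'\wedge\phi'$, where $\chi$ is a conjunction of literals about the root sort of $z$, the formula $\chi'$ fixes $K\cap\operatorname{ar}z$, and $z$ occurs in $\phi'$ only in expressions $\langle\theta\rangle(\dots)$.

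By (F1), the root sort, the set $K\cap\operatorname{ar}z$ and the subtrees outside $K$ can be chosen independently. So the quantifier distributes over the three conjuncts. The formula $\exists z\chi'$ is true. The quantifier in $\exists z\chi$ is eliminated as in the theory of an infinite set with distinct constants.

It remains to treat $\exists z\phi'$. Let $\bar t$ list the other terms occurring as arguments of the expressions $\langle\theta\rangle$. By forming Boolean combinations we obtain row formulae $\theta_1,\dots,\theta_n$ that partition the nonempty rows and such that each of these expressions is a fixed union of sets $\langle\theta_j\rangle(\bar t,z)$. Thus $\phi'$ is equivalent to

$$\Theta\bigl(\langle\theta_1\rangle(\bar t,z),\dots,\langle\theta_n\rangle(\bar t,z)\bigr),$$

where $\Theta(V_1,\dots,V_n)$ is reduced and does not contain $z$.

Put $E=\langle\top\rangle(\bar t)$ and $E_j=\langle\exists\theta_j\rangle(\bar t)$. Let $J$ be the set of all $j$ such that some row $(\uparrow,\dots,\uparrow,\sigma)$ with $\sigma\in D$ satisfies $\theta_j$. The oracle determines $J$. We claim that finite sets $V_1,\dots,V_n$ equal the sets $\langle\theta_j\rangle(\bar t,z)$ for some $z$ exactly if

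1. they are pairwise disjoint, are disjoint from $K$, and cover $E$;
2. $V_j\cap E\subseteq E_j$ for all $j$;
3. $V_j\subseteq E$ for all $j\notin J$.

Necessity follows from the definitions. Conversely, for each $f\in V_j$ we can choose $z.f\in D\cup\{\uparrow\}$ so that the row at $f$ satisfies $\theta_j$. This uses (2) if $f\in E$ and (3) otherwise. At all other features we let $z$ be absent; outside $K$ the row is then empty by (1). By (F1) these finitely many choices yield a tree in $D$.

Hence $\exists z\phi'$ is equivalent to $\exists V_1\dots\exists V_n\bigl((1)\wedge(2)\wedge(3)\wedge\Theta\bigr)$. All atoms that we have introduced are blind and use only terms of $\phi$. □

## 6 Quantifier Elimination

We now reduce arbitrary tree quantifiers to blind ones. A **block** is a formula $\exists Z\exists Y(\gamma\wedge\delta\wedge\phi)$ together with a finite set $T$ of terms, called **parameters**, that contain no variable of $Z\cup Y$. We require the following.

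1. For each $z\in Z$, the conjunction $\gamma$ fixes the set $K_z=K\cap\operatorname{ar}z$. For each $a\in K_z$ it contains exactly one **edge** $z/a\doteq s(z,a)$, whose **target** $s(z,a)$ is in $Z\cup Y\cup T$.
2. Each $y\in Y$ is the target of exactly one edge, and $\gamma$ prescribes a large colour for it. There are no other conjuncts in $\gamma$.
3. The formula $\delta$ says that the variables in $Z$ differ from one another and from all parameters.
4. The formula $\phi$ is reduced and contains no variable of $Y$. Variables of $Z$ occur in it only as entire arguments of blind atoms or of predicates $P_i$.

**Lemma 6.1** *For every reduced formula $\phi$ one can compute a disjunction of blocks that is equivalent to $\exists z\phi$ and has no new free variables.*

**Proof.** We first work with formulae $\exists Z(\gamma\wedge\phi)$ in which $\gamma$ fixes the sets $K_z$ and contains *at most* one edge for each $z$ and $a\in K_z$. Targets are variables in $Z$ or terms free of $Z$. We start with $Z=\{z\}$ and distinguish cases on $K_z$ whenever a variable is introduced.

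*Removing selectors.* Suppose $\phi$ contains $z/a$ with $z\in Z$. If $a\notin K_z$, replace it by $z$. Otherwise replace it by the target of the corresponding edge, after adding an edge to a new variable of $Z$ if there is none. Each step removes an occurrence of a selector from $\phi$. Eventually the variables of $Z$ occur in $\phi$ only as entire terms.

*Making the variables distinct.* We continue by induction on $|Z|$. Let $T$ consist of all constants and all terms of the formula that are free of $Z$, and let $\delta$ be as in (3). Either $\delta$ holds, or $z\doteq s$ holds for some $z\in Z$ and some $s\in T\cup(Z-\{z\})$.

In a case $z\doteq s$, we substitute $s$ for $z$.

- If $s\in T$, the conjuncts of $\gamma$ that described $z$ are moved to $\phi$.
- If $s\in Z$ and $K_s\neq K_z$, the case is contradictory.
- If $s\in Z$ and $K_s=K_z$, any two edges $s/a\doteq s'$ and $s/a\doteq s''$ are replaced by the first of them and the conjunct $s'\doteq s''$ in $\phi$.

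The variables of $Z$ still occur in $\phi$ only as entire terms, so the induction hypothesis applies. In the case where $\delta$ holds, every equation of $\phi$ involving a variable of $Z$ has a known truth value, by which we replace it.

*Completing the edges.* Suppose $a\in K_z$ has no edge. The tree $z/a$ is either exceptional or has a large colour. We distinguish these finitely many cases. Accordingly we add an edge to a constant, or to a new variable in $Y$ with that colour. □

Now fix a block. If $D$ consists of the finite trees and the edges form a cycle on $Z$, the block is false. Assume that this is not the case.

For each $z\in Z$ we introduce a new variable $\hat z$, its **template**, subject to $K\cap\operatorname{ar}\hat z=K_z$. Suppose values are given for the free variables, the templates and $Y$. The edges and the conditions "$z$ and $\hat z$ are alike" then form a finite system. Let $(z^*)_{z\in Z}$ be its solution, which lies in $D$ by (F2). Every solution of $\gamma$ arises in this way, since we may take $\hat z=z$. Values for $Y$ are always understood to have the prescribed colours.

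Call $z\in Z$ **rigid** if no variable of $Y$ can be reached from it along edges. In this case $z^*$ does not depend on the values of $Y$. A **congruence** is an equivalence relation $\sim$ on $Z$ such that $z\sim z'$ implies:

- $\hat z$ and $\hat z'$ are alike;
- for each $a\in K_z$, the targets $s(z,a)$ and $s(z',a)$ are the same variable, or are related by $\sim$, or are parameters with the same value.

This notion does not depend on the values of $Y$ either.

**Lemma 6.2** *Fix values for the free variables and the templates. There are values for $Y$ such that the trees $z^*$ satisfy $\delta$ if and only if*

1. *$z^*\neq t$ for all rigid $z$ and all $t\in T$, and*
2. *the identity is the only congruence.*

*These conditions are expressed by a computable reduced formula in which the templates are blind.*

**Proof.** If $\sim$ is a congruence and $z\sim z'$, then $z^*$ and $z'^*$ agree on every path, by induction on its length. So both conditions are necessary.

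Assume that they hold. We seek values for $Y$ that violate all of the following equations, where $y$ ranges over $Y$:

- $y=y'$ for $y'\in Y-\{y\}$;
- $y=t.w$ for $t\in T$ and $w\in K^*$ with $|w|\le|Z|$;
- $y=z^*$ for $z\in Z$.

Once the other variables of $Y$ are fixed, each equation holds for at most one value of $y$. This is clear for the first two kinds. If $y=z^*$, then the trees $u^*$ also solve the system in which the edge into $y$ is redirected to $z$. That system does not mention $y$, so by (F2) it determines $z^*$ and hence $y$.

Let $q$ exceed the number of equations, and let each $y$ range over $q$ trees of its colour. Each equation holds for at most $q^{|Y|-1}$ of the $q^{|Y|}$ choices. So some choice violates all of them.

Under this choice, a non-rigid $z$ reaches some $y$ along a path $w$ with $|w|\le|Z|$. Then $z^*.w=y\neq t.w$, and hence $z^*\neq t$, for every $t\in T$. Together with (1), this shows that no $z^*$ is the value of a parameter. Furthermore, the value of a target in $Y$ differs from the values of all other targets. It follows that the relation $z^*=z'^*$ is a congruence. By (2) it is the identity, and $\delta$ holds.

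Condition (2) is expressed by going through the finitely many equivalence relations on $Z$. For (1), let $z$ be rigid and $t\in T$. For each $u\in Z$ reachable from $z$, choose a path $w_u$ leading from $z$ to $u$, with $w_z$ empty. Put $t_u=t/w_u$, and put $t_s=s$ for every parameter $s$. Then $z^*=t$ holds exactly if, for all these $u$,

$$t_u\text{ and }\hat u\text{ are alike}\quad\text{and}\quad t_u/a\doteq t_{s(u,a)}\ \text{ for all }a\in K_u .$$

Indeed, $z^*=t$ implies $t_u=u^*$, which gives the displayed conditions. Conversely, the conditions say that the $t_u$ solve the part of the system reachable from $z$, so $t=z^*$ by (F2). The templates occur only in the assertions that trees are alike. □

**Lemma 6.3** *For each $z\in Z$ and each $i$, one can compute a reduced formula equivalent to $P_iz^*$ in which the templates are blind and no variable of $Z\cup Y$ occurs.*

**Proof.** Consider an assignment $c$ of colours to $Z$. Extend it to $Y$ by the prescribed colours and to $T$ by the actual colours. Call $c$ *supported* if, for all $u\in Z$ and $l\in c(u)$, the condition $\psi_l(\hat u,U_0,\dots,U_m)$ holds for

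$$U_0=K_u\cup\langle\top\rangle(\hat u),\qquad U_h=\{a\in K_u\mid h\in c(s(u,a))\}\cup\langle P_h\rangle(\hat u)\quad(1\le h\le m).$$

Since $P_hy$ has rank $0$, being supported is expressed by a reduced formula of the required kind.

We claim that $P_iz^*$ holds exactly if $i\in c(z)$ for some supported $c$. The actual colours of the trees $u^*$ form a supported assignment, which gives one direction. For the other, let $c$ be supported and put $Q_h=P_h\cup\{u^*\mid h\in c(u)\}$. By monotonicity, every tree in $Q_h$ satisfies $\psi_h$ when the predicates are read as $Q_1,\dots,Q_m$. Since the $P_h$ form the greatest fixed point, $Q_h\subseteq P_h$. This proves the claim, and there are only finitely many assignments. □

**Lemma 6.4** *The assumption of Lemma 4.1 holds.*

**Proof.** By Lemma 6.1 it suffices to treat a block. In $\phi$, replace each $z\in Z$ by $\hat z$ in the blind atoms, and replace each atom $P_iz$ by the formula of Lemma 6.3. The resulting formula $\hat\phi$ holds exactly if the trees $z^*$ satisfy $\phi$, and it does not depend on $Y$.

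Conjoin $\hat\phi$ with the conditions $K\cap\operatorname{ar}\hat z=K_z$ and the formula of Lemma 6.2. Existential quantification of the templates gives a formula equivalent to the block. All templates are blind, so Lemma 5.1 removes them one after another. □

**Theorem 6.5** *Let $D$ be the set of finite, of rational or of finitely branching feature trees. Let $\mathcal W$ be a set structure and $\Pi$ a fixed system of defined sorts. Then $RT(D,\mathcal W,\Pi)$ is decidable if and only if the theory of $\mathcal W$ is decidable.*

**Proof.** The record theory contains the theory of $\mathcal W$. The other direction follows from Lemmas 4.1 and 6.4. □

**Corollary 6.6** *If $\Pi$ is empty, then for every $\mathcal W$ the rational trees form an elementary substructure of the finitely branching trees.*

**Proof.** We show by induction on the rank that a formula has the same truth value in both structures under every valuation by rational trees and finite sets. Rank $0$ concerns two infinite sets with equality. At rank $r+1$, the conversion into a reduced formula is the same for both universes, since the oracle answers agree by the induction hypothesis. The sets $\langle\theta\rangle(\bar t)$ in the result also agree by the induction hypothesis. □

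## 7 Uniform Relations

Let $\mathcal C$ be the structure on $D$ with the predicates $Ax$ and $xfy$ and with concatenation. Its theory is decidable by Theorem 6.5. In $\mathcal C$ we represent a finite set of features by any tree with this arity, and a variable feature by a singleton set.

**Proposition 7.1** *The following are definable in $\mathcal C$: inclusion of sets; $f\in U$ for each feature $f$; $x\approx y$; agreement of $x$ and $y$ at all features outside $U$; agreement at all features in $U$; and every finite tree.*

**Proof.** We have $\operatorname{ar}x\subseteq\operatorname{ar}y$ iff $x\oplus y=y$, and $f\in\operatorname{ar}x$ iff $\exists y\,(xfy)$. We have $x\approx y$ iff $x\oplus e=x$ and $y\oplus e=y$ for some $e$ of empty arity. The trees $x$ and $y$ agree outside $\operatorname{ar}u$ iff $x\oplus u=y\oplus u$. They agree on $U$ iff they agree outside some finite set disjoint from $U$. A finite tree is defined recursively by its sort, its arity and its subtrees. □

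Fix finite sets $K\subseteq\mathrm{FEA}$ and $S\subseteq\mathrm{SOR}$. A **renaming** of depth $0$ is a permutation of $D$. A renaming of depth $d+1$ consists of a permutation $\pi$ of FEA fixing $K$ pointwise, a permutation $\rho$ of SOR fixing $S$ pointwise, and a renaming $g$ of depth $d$. It maps a tree $\sigma$ with root sort $A$ to the tree with root sort $\rho(A)$ whose subtree at $\pi(f)$ is $g(\sigma.f)$. Here $g({\uparrow})={\uparrow}$.

The renamings of depth $d$ form a group $G_d$. A relation $R\subseteq D^k$ is **uniform of depth $d$** if, for some finite $K$ and $S$, it is invariant under $G_d$ acting on all arguments simultaneously. Concatenation, updates and comparisons between the sizes of arities are uniform of depth $1$.

**Proposition 7.2** *Every action of $G_d$ on a finite set is trivial.*

**Proof.** The group $G_d$ is a direct product of finitely many full symmetric groups on infinite sets. By the Baer–Schreier–Ulam theorem [17, §8.1], a proper normal subgroup of such a symmetric group has infinite index. Hence each factor acts trivially. □

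For the rest of this section, let $R\subseteq D^k$ be uniform of depth $d\geq1$. A **position** of a tuple $\bar x\in D^k$ is a pair $(i,w)$ with $w\in K^*$, $|w|\le d$ and $x_i.w\ne{\uparrow}$. Its length is $|w|$.

The **trunk** of $\bar x$ consists of its positions, the sorts at the positions of length less than $d$, and the subtrees at the positions of length $d$. The **frame** of $\bar x$ retains only the following information:

- the set of positions;
- for each $j<d$, which positions of length $j$ carry the same sort, and which sort from $S$, if any, each of them carries;
- which positions of length $d$ carry the same subtree.

There are finitely many frames. Each is definable in $\mathcal C$ and preserved by $G_d$. We fix a frame $\Phi$ of some tuple and consider only tuples with this frame.

For $j<d$ and $f\notin K$, the **$(j,f)$-row** of $\bar x$ is the row of all $x_i.wf$, where $(i,w)$ ranges over the positions of length $j$. We call $j$ its **level**. A tuple is determined by its trunk and its rows. By (F1) the rows can be chosen freely, provided that all but finitely many are empty. We write $\bar x[j,f:=\alpha]$ for the result of replacing the $(j,f)$-row by $\alpha$.

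For rows $\alpha,\alpha'$ of level $j$, define

$$\alpha\sim_j\alpha'\quad:\Longleftrightarrow\quad\text{for all }\bar x\text{ and all }f\notin K:\ \ \bar x[j,f:=\alpha]\in R\iff\bar x[j,f:=\alpha']\in R .$$

This is an equivalence relation. Level $j$ is **tame** if $\sim_j$ has finitely many classes.

**Lemma 7.3**

1. *If level $j$ is tame, every class of $\sim_j$ is invariant under $G_{d-j-1}$.*
2. *If all levels $i<j$ are tame, permuting the rows of level $j$ does not affect membership in $R$.*

**Proof.** 1. Extend $g\in G_{d-j-1}$ to $\tilde g\in G_d$ by leaving the first $j+1$ layers of features and sorts unchanged. Then

$$\tilde g\bigl(\bar x[j,f:=\alpha]\bigr)=(\tilde g\bar x)[j,f:=g\alpha].$$

Since $\tilde g$ preserves $R$ and $\Phi$, the renaming $g$ permutes the classes of $\sim_j$. By Proposition 7.2 it fixes each of them.

2. Apply the renaming whose only nontrivial component is the given permutation of the features leaving the nodes of depth $j$. It preserves $R$ and permutes the rows of level $j$ as desired. It leaves the trunk and the rows of levels greater than $j$ unchanged. On a row of level $i<j$ it acts by an element of $G_{d-i-1}$. By (1), the finitely many rows changed in this way can be restored one at a time without affecting membership in $R$. □

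Concatenation copies subtrees only between equal features. The next lemma shows that $R$ nevertheless lets us compare the classes of rows at different variable features.

**Lemma 7.4** *Suppose all levels $i<j$ are tame. Then the relation*

$$\text{the }(j,f)\text{-row of }\bar x\ \ \sim_j\ \ \text{the }(j,f')\text{-row of }\bar x'$$

*between $\bar x$, $f$, $\bar x'$ and $f'$ is definable in $(\mathcal C,R)$.*

**Proof.** Call the two rows $\alpha$ and $\alpha'$. We claim that $\alpha\sim_j\alpha'$ holds exactly if

$$\bar y[j,f:=\alpha]\in R\iff\bar y[j,f':=\alpha']\in R\tag{$*$}$$

for all $\bar y$ whose $(j,f)$-row and $(j,f')$-row are empty.

For such $\bar y$, Lemma 7.3(2) allows us to replace the right side of $(*)$ by $\bar y[j,f:=\alpha']\in R$. So $\alpha\sim_j\alpha'$ implies $(*)$. Conversely, suppose that a tuple distinguishes $\alpha$ from $\alpha'$ at some feature $h$. Make its $(j,h)$-row empty. Then permute its rows of level $j$ so that $h$ moves to $f$ and, if $f'\neq f$, another empty row moves to $f'$. By Lemma 7.3(2) the resulting tuple violates $(*)$.

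The tuple $\bar y[j,f:=\alpha]$ is definable from $\bar y$, $\bar x$ and $f$. It has the trunk of $\bar y$, it agrees with $\bar x$ at the feature $f$ at each position of length $j$, and all its other rows are those of $\bar y$. There are finitely many positions, each accessible with feature constraints, so Proposition 7.1 expresses these conditions. The same applies to $\bar y[j,f':=\alpha']$. □

## 8 The Classification

**Lemma 8.1** *Let $R$ be uniform. If some level of some frame is not tame, the theory of $(\mathcal C,R)$ is undecidable.*

**Proof.** Fix such a frame and its least level $j$ that is not tame. Let $\Omega$ be the infinite set of classes of $\sim_j$. A pair $(\bar x,f)$ with $f\notin K$ names the class of the $(j,f)$-row of $\bar x$. By Lemma 7.4, equality of the named classes is definable.

For $U$ disjoint from $K$, the pair $(\bar x,U)$ names the set of classes named by $(\bar x,f)$ with $f\in U$. The triple $(\bar x,\bar x',U)$ names the set of ordered pairs named by $(\bar x,f)$ and $(\bar x',f)$ with $f\in U$. Since rows can be chosen freely, every finite subset of $\Omega$ and of $\Omega^2$ has a name. Membership in the named sets is definable.

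So for every first-order sentence about one binary relation we can compute a sentence of $(\mathcal C,R)$ saying that it has a finite model contained in $\Omega$. As $\Omega$ is infinite, this is equivalent to its finite satisfiability, which is undecidable by Trakhtenbrot's theorem [18]. □

A **cardinality predicate** is a relation on finite sets $U_1,\dots,U_n$ that requires $(|U_1|,\dots,|U_n|)$ to lie in a given subset of $\mathbb N^n$. It may also require certain pairs of the sets to be disjoint, and the sets to avoid a fixed finite set. For a finite collection $\mathcal N$ of such predicates, let $\mathcal W_{\mathcal N}$ be the set structure having $\mathcal N$ in addition to the obligatory relations.

**Lemma 8.2** *Let $R$ be uniform, and suppose that the theory of $(\mathcal C,R)$ is decidable. Then there is a finite collection $\mathcal N$ of cardinality predicates such that*

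1. *every predicate in $\mathcal N$ is definable in $(\mathcal C,R)$, and*
2. *$R$ is definable in the language of $RT(D,\mathcal W_{\mathcal N},\emptyset)$.*

**Proof.** We use induction on the depth $d$. If $d=0$, then $R$ is invariant under all permutations of $D$ and is therefore a Boolean combination of equations.

Let $d\ge1$. Frames are definable in both languages, so it suffices to treat the tuples of one frame $\Phi$. By Lemma 8.1 all levels are tame. Call a class of $\sim_j$ *proper* if it does not contain the empty row. For each proper class $c$ of level $j$, define the finite set

$$U_{j,c}(\bar x)=\{f\notin K\mid\text{the }(j,f)\text{-row of }\bar x\text{ is in }c\}.$$

*The numbers $|U_{j,c}(\bar x)|$ determine whether $\bar x\in R$.* Let $\bar x$ and $\bar x'$ have the same numbers. Since they have the same frame, some renaming that moves no features maps the trunk of $\bar x$ to that of $\bar x'$. By Lemma 7.3(1) it preserves the class of every row. So we may assume that the trunks are equal. By Lemma 7.3(2) we may also assume that $U_{j,c}(\bar x)=U_{j,c}(\bar x')$ for all $j$ and $c$. Now finitely many replacements of rows by equivalent rows turn $\bar x$ into $\bar x'$.

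Let $N_\Phi$ be the set of families $(U_{j,c}(\bar x))_{j,c}$ with $\bar x\in R$ of frame $\Phi$. A family of finite sets arises from some tuple of frame $\Phi$ exactly if its members avoid $K$ and those of the same level are pairwise disjoint. Hence $N_\Phi$ is a cardinality predicate, and for all tuples of frame $\Phi$,

$$\bar x\in R\iff N_\Phi\bigl((U_{j,c}(\bar x))_{j,c}\bigr).\tag{$**$}$$

*The classes are definable in $(\mathcal C,R)$.* The entries of a row of level $j$ have finitely many subtrees at depth $d-j-1$. Some permutation of $D$ maps these to finite trees. By Lemma 7.3(1), every class therefore contains a row whose present entries are finite trees. Such a row is definable by Proposition 7.1.

Fix a feature $f_0\notin K$. With feature constraints we can say that a tuple has this representative as its $(j,f_0)$-row. By Lemma 7.4 the sets $U_{j,c}(\bar x)$ are then definable, and so is $N_\Phi$.

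Let $I$ be a nonempty set of positions of length $j$. Let $R_{j,c,I}\subseteq D^I$ consist of the rows in $c$ whose present entries are indexed by $I$. This relation is definable as well: place its arguments in the $(j,f_0)$-row of a tuple $\bar x$ and ask whether $f_0\in U_{j,c}(\bar x)$.

*The induction step.* By Lemma 7.3(1), the relation $R_{j,c,I}$ is uniform of depth $d-j-1$. As it is definable in $(\mathcal C,R)$, the theory of $(\mathcal C,R_{j,c,I})$ is decidable. The induction hypothesis gives a formula $\phi_{j,c,I}$ defining it, with cardinality predicates that are definable in $(\mathcal C,R)$.

For a position $p=(i,w)$ of length $j$, write $x_p$ for $x_i.w$. Then

$$U_{j,c}(\bar x)=\bigcup_I\Bigl([\phi_{j,c,I}]\bigl((x_p)_{p\in I}\bigr)-K-\bigcup_{p\notin I}\operatorname{ar}x_p\Bigr).$$

Substituting this into $(**)$ defines $R$ on the frame $\Phi$. We let $\mathcal N$ consist of the predicates $N_\Phi$ and those supplied by the induction hypothesis. □

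**Theorem 8.3** *Let $D$ be the set of finite, of rational or of finitely branching feature trees, and let $R_1,\dots,R_n$ be uniform relations on $D$. The following are equivalent:*

1. *The theory of $D$ with sort constraints, feature constraints, concatenation and $R_1,\dots,R_n$ is decidable.*
2. *There is a set structure $\mathcal W$ with a decidable theory such that $R_1,\dots,R_n$ are definable in the language of $RT(D,\mathcal W,\emptyset)$.*

*In (2) one can take $\mathcal W=\mathcal W_{\mathcal N}$ for a finite collection $\mathcal N$ of cardinality predicates.*

**Proof.** Assume (2). Concatenation is definable as in Section 1.1, so (1) follows from Theorem 6.5.

Assume (1). Apply Lemma 8.2 to each $R_i$, and let $\mathcal N$ be the union of the resulting collections. By Proposition 7.1 and Lemma 8.2(1), the structure $\mathcal W_{\mathcal N}$ is effectively interpreted in $(\mathcal C,R_1,\dots,R_n)$. Its theory is therefore decidable, and Lemma 8.2(2) gives the required definitions. □

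**Corollary 8.4** *Over each of the three universes, the theory of $\mathcal C$ becomes undecidable when any one of the following relations is added:*

1. *two different fields of $x$ hold the same subtree;*
2. *$x$ and $y$ have a common direct subtree;*
3. *all direct subtrees of $x$ have the same root sort;*
4. *all direct subtrees of $x$ have the same number of fields.*

**Proof.** With $K=S=\emptyset$, the first two relations are uniform of depth $1$ and the other two of depth $2$. By Lemma 8.1 it suffices to show that level $0$ is not tame.

In (1), (3) and (4), a tree whose only other field holds $\sigma$ distinguishes the row $(\sigma)$ from the row $(\tau)$ whenever $\sigma$ and $\tau$ are different, have different root sorts, or have different numbers of fields, respectively. In (2), a pair whose only other nonempty row is $(\uparrow,\sigma)$ distinguishes $(\sigma,\uparrow)$ from $(\tau,\uparrow)$ for all $\tau\neq\sigma$. □

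## References

[1] R. Backofen and G. Smolka. A complete and recursive feature theory. *Theoretical Computer Science* 146, 1995. arXiv:cmp-lg/9406019.

[2] G. Smolka and R. Treinen. Records for logic programming. *Journal of Logic Programming* 18, 1994.

[3] R. Backofen. A complete axiomatization of a theory with feature and arity constraints. *Journal of Logic Programming* 24, 1995.

[4] R. Treinen. Feature constraints with first-class features. In *Mathematical Foundations of Computer Science*, 1993.

[5] R. Treinen. Feature trees over arbitrary structures. In *Specifying Syntactic Structures*. CSLI Publications, 1997.

[6] N. Jeannerod and R. Treinen. Deciding the first-order theory of an algebra of feature trees with updates. In *International Joint Conference on Automated Reasoning*, 2018.

[7] M. Müller, J. Niehren and R. Treinen. The first-order theory of ordering constraints over feature trees. *Discrete Mathematics and Theoretical Computer Science* 4, 2001.

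[8] S. Feferman and R. L. Vaught. The first order properties of products of algebraic systems. *Fundamenta Mathematicae* 47, 1959.

[9] V. Kuncak and M. Rinard. On the theory of structural subtyping. arXiv:cs/0408015.

[10] V. Ku
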